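# The cost of learning one warping component in the registration of monotone curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-modeling registration builds the warping functions from shared components that are learned from the sample. This article studies what the learning costs. We consider $n$ increasing curves with $m$ Gaussian measurements each, where $n$ is a fixed power of $m$. There is no amplitude variation, the structural mean has Hölder smoothness $r\in(1,2]$, and there is one unimodal component of smoothness $\beta\in[1,2]$. If the component is known, the minimax integrated absolute error for the mean is $(nm)^{-r/(2r+1)}+m^{-r/2}$, up to factors $m^{o(1)}$. If it must be learned, we prove a lower bound with a third term, $(nm^{5/2})^{-r\beta/\{(2\beta+1)(r+1)\}}$. This bound is sharp, up to the same factors, when $\beta\ge(r+2)/3$. For every $\beta$, it gives the exact power of $m$ at which the pooled rate $(nm)^{-r/(2r+1)}$ is lost. For $r=2$ and $\beta=1$, learning moves this critical number of curves from $m^{3/2}$ to $m^{7/8}$.

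KEY WORDS: Curve registration; Incidental parameters; Minimax lower bound; Self-modeling; Structural mean.

## 1 Introduction

One reason to register a sample of curves is to pool their measurements. If $n$ curves with $m$ points each could be aligned perfectly, a structural mean $\mu$ with $r$ derivatives could be estimated with error $(nm)^{-r/(2r+1)}$. We call this the pooled rate. The alignment has to be estimated, however, and the timing of each curve remains uncertain however many other curves are collected. So the pooled rate must fail when $n$ is too large.

Gervini and Gasser (2004) model the warping functions as $w_i(t)=t+\sum_{j\le q}s_{ij}\phi_j(t)$, with individual scores $s_{ij}$ and common bell-shaped components $\phi_j$ learned from the data. They derive the pooled rate for fixed $n$ and components in a correctly specified spline space, and they leave the case of growing $n$ open. Since all the curves contribute to learning the components, one might expect this step to be harmless in large samples.

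Related results do not settle the question. Kneip and Engel (1995) treat a known parametric warping family. For shifts, Bigot and Gendre (2013) obtain the squared risk $m^{-1}+(nm)^{-2r/(2r+1)}$ when $n\asymp m^\alpha$ with $\alpha\le1/6$, and they show that the second term is a lower bound. Multi-reference alignment also uses a known family of shifts (Bandeira, Rigollet and Weed, 2017; Dou, Fan and Zhou, 2022). Bourarach, Heck and Patilea (2026) find minimax rates for the mean of random quantile functions, given $m$ draws from each of $n$ distributions. For smoothness $r$, their rate contains a term $(m\log 2n)^{-r/2}$, analogous to our term $m^{-r/2}$. None of these models has a shared warping component to be learned.

In this article we show that learning even one component can cost a power of $m$. We work with increasing curves, Gaussian errors of known variance, no amplitude variation, $1<r\le2$, and a component of smoothness $\beta\in[1,2]$. In this setting, learning leaves the exponent of the minimax $L^1$ risk unchanged for all polynomial sample sizes if and only if $\beta\ge(r+1)/2$. Roughness alone does not cause the loss, because the loss disappears when the same component is known.

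## 2 Registration with a learned component

### 2.1 The model

Let $t_j=j/m$ and suppose that
$$Y_{ij}=x_i(t_j)+\varepsilon_{ij},\qquad x_i=x^{s_i},\qquad x^s=\mu\circ w_s^{-1},\qquad w_s(t)=t+s\phi(t), \tag{1}$$
for $i\le n$ and $j\le m$. The errors are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ fixed and known. This is the model of Gervini and Gasser with $q=1$ and unit scaling factors, except that $\phi$ is not confined to a fixed spline space.

Fix $1<r\le2$, $1\le\beta\le2$, and any $L$ larger than a suitable absolute constant. The functions $\mu,\phi\in C^1[0,1]$ and the scores satisfy the following conditions:

1. $\mu(0)=0$, $\mu(1)=1$, $1/2\le\mu'\le2$, and $|\mu'(t)-\mu'(u)|\le L|t-u|^{r-1}$.
2. $\phi$ is nonnegative and unimodal, $\phi(0)=\phi(1)=0$, $|\phi'|\le1/20$, $\int\phi\ge1/500$, and $|\phi'(t)-\phi'(u)|\le L|t-u|^{\beta-1}$.
3. $\sum_is_i=0$, $|s_i|\le2$, and $n^{-1}\sum_is_i^2\ge1/4$.

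We take $n=\lceil m^\alpha\rceil$ with $\alpha>0$ fixed, let $m\to\infty$, and compare
$$R_m=\inf_{\hat\mu}\sup_{\phi,\mu,\mathbf s}E\|\hat\mu-\mu\|_1,\qquad R_m^\circ=\sup_\phi\inf_{\hat\mu}\sup_{\mu,\mathbf s}E\|\hat\mu-\mu\|_1 .$$
The estimator in $R_m^\circ$ may use $\phi$. The scores are unknown in both problems.

### 2.2 Ripples and the structural mean

Put $M=\mu^{-1}$ and $\psi=\phi\circ M$. The inverse of $x^s$ is $M+s\psi$, so that
$$x^s(t)=\int_0^1 1\{M(y)+s\psi(y)\le t\}\,dy. \tag{2}$$
In particular, $M$ is the average of the inverse curves, as in Dupuy, Loubes and Maza (2011). A change of variables and an integration by parts give, for smooth $F$,
$$\int_0^1F-\frac1n\sum_i\int_0^1F(x_i(t))\,dt=\int_0^1F'(y)\{M(y)-y\}\,dy. \tag{3}$$

The idea of the lower bound is, informally, as follows. Add to $\phi$ a ripple of frequency $Q$ and height $A=Q^{-\beta}$, with an envelope that varies on a scale $h$. Inversion is nonlinear, so the ripple moves the local average of a curve by about $A^2/h$. If $A^2/h=h^r$, an admissible change in $\mu$ cancels this displacement.

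The change could be recovered if the ripple were learned. But each score is uncertain by $m^{-1/2}$, which amounts to $Q/\sqrt m$ wavelengths. The energy $mA^2$ of the ripple is spread over that many directions. A curve therefore supplies information of order $(mA^2)^2\sqrt m/Q$ about a pattern with $Q$ unknowns. The pattern stays hidden while $nm^{5/2}\le Q^{4\beta+2}$. Appendix A.3 gives the proof.

### 2.3 Estimation

The area under $x^s$ is exactly linear in the score:
$$S(s)=\int_0^1x^s=\int_0^1\mu-\ell s,\qquad \ell=\int_0^1\mu'\phi\ge1/1000 .$$
Write $S_i=S(s_i)$. Then $M+s\psi=\theta_1+S(s)\theta_2$ for a pair of functions $\theta=(\theta_1,\theta_2)$. For any pair of measurable functions $\zeta$, define
$$f_\zeta(S,t)=\int_0^11\{\zeta_1(y)+S\zeta_2(y)\le t\}\,dy .$$
By (2), $f_\theta(S_i,\cdot)=x_i$.

In constructing the estimator we replace $\beta$ by $\min\{\beta,(r+1)/2\}$, which can only enlarge the model. Then $\theta$ lies in a known ball $\mathcal B$ of $C^\beta[0,1]^2$. Let $C_0-1$ be its radius.

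Let $K$ be a smooth symmetric density supported in $[-1,1]$, and let $K_b=K(\cdot/b)/b$. Put $Y_i(t)=t+Y_{ij}-t_j$ on $(t_{j-1},t_j]$. For convolution in time, we extend each curve, warping function or inverse $g$ so that $g(t)-t$ is odd and 2-periodic. We write $\langle f,g\rangle=m^{-1}\sum_jf(t_j)g(t_j)$, with norm $\|\cdot\|$.

Generate five arrays $Z^l$ of independent $N(0,5\sigma^2)$ variables. The arrays $Y^l=Y+Z^l-\bar Z$ are independent copies of the data, with error variance $5\sigma^2$. Put $\hat S_i^l=\langle Y_i^l,1\rangle$ and $\sigma_m^2=5\sigma^2/m$. Then $\hat S_i^l\sim N(S_i',\sigma_m^2)$, where $|S_i'-S_i|\le1/m$.

Fix a small $\delta>0$ and an integer $D\ge1/\delta$. To correct for the errors in the areas we use
$$\mathcal Dg(S)=\sum_{k=0}^D\nu_k\,g(S+k\sigma_m),\qquad \sum_{k=0}^D\nu_kE(Z+k)^j=1\{j=0\}\quad(0\le j\le D),$$
where $Z\sim N(0,1)$. The weights exist because $E(Z+k)^j$ is a monic polynomial of degree $j$ in $k$. This is extrapolation in the spirit of Cook and Stefanski (1994).

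The estimator has three stages. Its tuning parameters $h$, $b$ and $Q$ are specified in Appendix A.4.

1. PILOT. For $z\in m^{-1}\mathbb Z^2\cap[-C_0,C_0]^2$, let
$$\hat U(z)=\frac1n\sum_i(1,\hat S_i^1)\,(K_b*Y_i^2)(z_1+z_2\hat S_i^1).$$
For each $y\in[0,1]$, let $\hat\theta(y)$ minimize $|\hat U(z)-yn^{-1}\sum_i(1,\hat S_i^1)|$. Set $\tilde x_S=\int K_b(S-v)f_{\hat\theta}(v,\cdot)\,dv$.

2. SUBSPACES. Take a $Q^{-\beta}$-net of $\mathcal B$ in the supremum norm with at most $e^{CQ}$ elements (Kolmogorov and Tikhomirov, 1961). For $\zeta$ in the net, let $P_i(\zeta)$ be the orthogonal projection on the span of the grid vectors $f_\zeta(k/Q,\cdot)$, where $k\in\mathbb Z$ and $|k/Q-\hat S_i^1|\le3b$. Choose one $\zeta$ to maximize
$$\sum_i\{\|P_i(\zeta)Y_i^2\|^2-\sigma_m^2\operatorname{rank}P_i(\zeta)\},$$
and call the resulting projections $P_i$.

3. CORRECTION. Let $F_y(0)=0$ and $F_y'(z)=K_h(z-y)-K_h(z+y)-K_h(z+y-2)$. Define
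$$\begin{aligned}T_i(y,S)={}&\langle F_y(\tilde x_S),1\rangle+\langle F_y'(\tilde x_S),Y_i^4-\tilde x_S\rangle\\&+\tfrac12\langle F_y''(\tilde x_S),(2Y_i^4-P_iY_i^4-\tilde x_S)(P_iY_i^5-\tilde x_S)\rangle .\end{aligned}$$
With $\mathcal D$ acting on $S$, put
$$\hat M(y)=y+\int_0^1F_y-\frac1n\sum_i\mathcal DT_i(y,\hat S_i^3),\qquad\hat\mu(t)=\int_0^11\{\hat M(y)\le t\}\,dy .$$

Stage 3 is a second-order correction of the kind developed by Robins et al. (2008). Stage 2 uses the shared component to reduce the dimension of that correction from $Q$ to $O(Qb)$ per curve.

### 2.4 Rates of convergence

Define
$$\lambda_1=\frac{\alpha+1}{2r+1},\qquad\lambda_2=\frac{\beta(\alpha+5/2)}{(2\beta+1)(r+1)},\qquad\lambda_3=\frac{3\beta}{2r+4},\qquad\lambda=\min\{\lambda_1,\lambda_2,\tfrac12\}.$$
The following results hold under the assumptions of Section 2.1 and are proved in the Appendix.

**Theorem 1 (known component).** *We have $R_m^\circ=m^{-r\min(\lambda_1,1/2)+o(1)}$. If $\lambda_1<1/2$, then $R_m^\circ\asymp(nm)^{-r/(2r+1)}$.*

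**Theorem 2 (learned component, lower bound).** *We have $R_m\ge m^{-r\lambda-o(1)}$.*

**Theorem 3 (learned component, upper bound).** *We have $R_m\le m^{-r\min(\lambda,\lambda_3)+o(1)}$. If $\lambda_1<\min(\lambda_2,1/2)$, then $R_m\asymp(nm)^{-r/(2r+1)}$.*

Put $\lambda^*=3\beta/\{2(\beta+r+1)\}$, so that $\lambda^*\le\lambda_3$. As a function of $\lambda_1$, the exponent $\lambda_2$ is affine, with slope in $(0,1)$ and fixed point $\lambda^*$. Three consequences follow.

- The pooled rate is attained for $\alpha<\alpha^*$ and is missed by a power of $m$ for $\alpha>\alpha^*$, where
$$\alpha^*=(2r+1)\min\Big\{\frac12,\frac{3\beta}{2(\beta+r+1)}\Big\}-1 .$$
- If $\beta\ge(r+1)/2$, then $R_m/R_m^\circ=m^{o(1)}$ for every $\alpha$. Otherwise this ratio grows at least like a positive power of $m$ on the nonempty range $\alpha^*<\alpha<(2\beta+1)(r+1)/(2\beta)-5/2$.
- If $\beta\ge(r+2)/3$, then $\lambda_3\ge1/2$, so that $R_m=m^{-r\lambda+o(1)}$ for every $\alpha$.

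## 3 Example: means of smoothness two

For $r=2$ the theorems give the following values, with factors $m^{o(1)}$ omitted.

| Component | Critical number of curves | Risk at $n=m$ | Risk at $n=m^{3/2}$ |
|---|---|---|---|
| Known, any $\beta$ | $m^{3/2}$ | $m^{-4/5}$ | $m^{-1}$ |
| Learned, $\beta\ge3/2$ | $m^{3/2}$ | $m^{-4/5}$ | $m^{-1}$ |
| Learned, $\beta=4/3$ | $m^{17/13}$ | $m^{-4/5}$ | $m^{-32/33}$ |
| Learned, $\beta=1$ | $m^{7/8}$ | at least $m^{-7/9}$ | at least $m^{-8/9}$ |

Thus, if the only smoothness assumed of the bell-shaped component is a bounded slope, the pooled rate is already unattainable with as many curves as points per curve.

## 4 Discussion

The lower bounds apply to any model that contains (1), including models with scaling factors or further components. Their squares are lower bounds for the mean integrated squared error. They do not contradict the calculation of Gervini and Gasser, since a fixed space of continuously differentiable splines falls under $\beta=2$. They limit its extension to large samples with flexible components.

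The upper bounds use monotonicity, a single component, known error variance and $L^1$ loss. The search in Stage 2 takes exponential time. When $\beta<(r+2)/3$ and $\lambda>\lambda_3$, our upper and lower bounds differ, and we have not determined the exact exponent there. This gap does not affect the threshold $\alpha^*$.

## A Appendix

Constants $c,C$ do not depend on $m$ or on the unknown parameters, and $m$ is large. In A.1–A.3 we take $\sigma=1$, which affects only constants. There, $c_1\le1$ is a small constant on which $C$ does not depend.

### A.1 Tools for the lower bounds

We use Fano's method in the following form (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5). Let $\omega\in\{0,1\}^k$, $k\ge8$, index laws $P_\omega$ and means $\mu_\omega$. Suppose that $\mathrm{KL}(P_\omega,P_0)\le k/100$ and $\|\mu_\omega-\mu_{\omega'}\|_1\ge\epsilon k^{-1}\sum_l|\omega_l-\omega_l'|$. Then the minimax risk is at least $c\epsilon$. The laws may be mixtures over nuisance parameters.

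Let $H=L^2(N(0,I_{2m}))$, and let $\mathcal E(v)\in H$ be the likelihood ratio of $N(v,I_{2m})$. Then $\langle\mathcal E(v),\mathcal E(v')\rangle_H=e^{v\cdot v'}$. Hence each derivative of $\mathcal E$ is bounded on bounded sets, uniformly in $m$.

The next lemma is a form of the non-stationary phase principle.

**Lemma.** *Let $1\le J\le Q$. Let $g(y,\vartheta)\in H$ be smooth, $2\pi$-periodic with mean zero in $\vartheta$, and zero for $y$ outside a fixed bounded interval. Suppose that $\|\partial_y^j\partial_\vartheta^kg\|_H\le C_{jk}J^j$ for all $j,k\ge0$. Suppose also that $\Theta'\ge cQ$ and $|\Theta^{(j)}|\le C_jQJ^{j-1}$ for $j\ge1$. Then $\|\int g(y,\Theta(y))\,dy\|_H=O((J/Q)^k)$ for every $k$.*

*Proof.* Let $g_1$ be the mean-zero primitive of $g$ in $\vartheta$. The total derivative of $g_1(y,\Theta(y))/\Theta'(y)$ integrates to zero. So $g$ can be replaced in the integral by $-\partial_y(g_1/\Theta')$. Multiplied by $Q/J$, this function satisfies the same hypotheses as $g$. Iterate. ∎

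Fix a smooth unimodal $\phi_0$ with $\phi_0(1)=0$ and $|\phi_0'|\le1/25$. We require that $\phi_0(t)=\kappa t$ on $[0,1/2]$, where $\kappa=1/50$, and that $\phi_0$ equal a constant $c_0>0$ on $[0.55,0.6]$. Let $I=[1/4,1/2]$, and fix a nonzero $\chi\in C_c^\infty(0,1)$. Given $h$, put $k=\lfloor1/(4h)\rfloor$ and
$$\chi_\omega(y)=\sum_{l=0}^{k-1}\omega_l\,\chi\{(y-1/4)/h-l\}.$$

Let $\tau=m^{-1/2}$. In the *paired prior*, the scores come in pairs $\pm(1+u)$, with $u$ drawn from $K_\tau$ independently for each pair. A leftover curve has score zero. Condition 3 then holds surely.

Let $\gamma_0(u)\in\mathbb R^{2m}$ be the mean vector of a pair when $\mu=\mathrm{id}$ and $\phi=\phi_0$. Translate the data so that $E_u\gamma_0(u)=0$. Then $|\partial_u^j\gamma_0|\le C_j\tau^{-j}$ for $j\ge0$ and $|u|\le\tau$.

### A.2 Lower bounds with a known component

Take $\phi=\phi_0$.

First use scores $\pm1$, with a leftover zero if needed. Let $h=(nm)^{-1/(2r+1)}$ and $\mu_\omega=\mathrm{id}+c_1h^r\chi_\omega$. The divergences are at most $Cc_1^2nmh^{2r}=Cc_1^2/h$. Fano's method gives $R_m^\circ\ge c(nm)^{-r/(2r+1)}$.

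Next use the paired prior. Let $Q=m^{1/2+\delta}$ and $\mu_\pm(t)=t\pm c_1Q^{-r}\chi_1(t)\cos Qt$, where $0\ne\chi_1\in C_c^\infty(0.55,0.6)$. The mean vectors of a pair are $\gamma_0(u)\pm v(u,Qc_0u)$, where the two halves of $v(u,\vartheta)$ have coordinates
$$c_1Q^{-r}\chi_1\{t_j\mp c_0(1+u)\}\cos\{Q(t_j\mp c_0)\mp\vartheta\}.$$
The vector $v$ and its derivatives are bounded, because $\sqrt mQ^{-r}\le1$. Also $v(u,\vartheta+\pi)=-v(u,\vartheta)$. So the Lemma applies, with $J=1/\tau$, to
$$g(u,\vartheta)=\tau K_\tau(u)\{\mathcal E(\gamma_0+v)-\mathcal E(\gamma_0-v)\}.$$
The total variation distance for one pair is therefore smaller than any power of $1/m$. A leftover curve has divergence $O(mQ^{-2r})=o(1)$. Hence the two laws of the whole sample have total variation distance $o(1)$, while $\|\mu_+-\mu_-\|_1\asymp Q^{-r}$. Since $\delta$ is arbitrary, $R_m^\circ\ge m^{-r/2-o(1)}$.

### A.3 Proof of Theorem 2

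By A.2, we may assume that $\lambda_2<\min(\lambda_1,1/2)$. Then $\lambda^*<\lambda_2<1/2$ and $\beta<(r+1)/2$. Put
$$Q=(nm^{5/2+2\delta})^{1/(4\beta+2)},\quad J=Qm^{-\delta},\quad h=Q^{-2\beta/(r+1)},\quad A=c_1Q^{-\beta},\quad\Lambda=mA^2 .$$
At $\delta=0$ we have $h\asymp m^{-\lambda_2}$, and the exponent of $Q$ as a power of $m$ lies strictly between $1/2$ and $3/4$. Also $Qh\le h^{-1/2}$. For small $\delta$, therefore,
$$A/c_1\le\tau\le h,\qquad m^{1/2}\le J\le Q\le m^{3/4},\qquad J\tau\le1/h,\qquad n\Lambda^2=c_1^4J^2\tau. \tag{4}$$

**The hypotheses.** Let $\vartheta_l$, $l\in\mathbb Z$, be independent uniform angles. Let $\Delta_l\in[0,2\pi)$ represent $\vartheta_{l+1}-\vartheta_l$. Take a smooth function $\iota$ on $[0,1]$ that equals 0 near 0 and 1 near 1. Define a smooth phase by
$$\Theta(y)=Qy+\vartheta_l+\Delta_l\,\iota(Jy-l)\pmod{2\pi},\qquad l\le Jy\le l+1 .$$
It satisfies the hypotheses of the Lemma. Each $\Theta(y)$ is uniform modulo $2\pi$, because $\vartheta_l$ is independent of $\Delta_l$. Set
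$$B=A\chi_\omega,\qquad G=\frac{(B^2)'}{4(1-\kappa^2)},\qquad M=\mathrm{id}+G,\qquad\psi=\phi_0-\kappa G+B\cos\Theta,$$
and let $\mu_\omega=M^{-1}$ and $\phi=\psi\circ\mu_\omega$. The scores follow the paired prior.

We have $G^{(j)}=O(c_1^2h^{r-j})$ and $(B\cos\Theta)^{(j)}=O(c_1Q^{j-\beta})$. So Conditions 1 and 2 hold for small $c_1$. In particular $\phi$ is unimodal, because $\psi'>0$ on $I$. The mean does not depend on $\Theta$, and
$$\|\mu_\omega-\mu_{\omega'}\|_1=\|G_\omega-G_{\omega'}\|_1\ge cA^2\sum_l|\omega_l-\omega'_l| .$$
Since $A^2k\asymp c_1^2h^r$, it suffices to bound the divergences by $k/100$. Fix $\omega$.

**The average curve.** Let $s=\pm(1+u)$, $k_s=1+\kappa s$, and $\bar x^s=E_\Theta x^s$. The curves are perturbed only for $t\in k_sI$, where the unperturbed value is $y_0=t/k_s$. By (2), $\bar x^s(t)$ is the average, over a uniform angle $\vartheta$, of the solution of
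$$y+\xi(y)=y_0,\qquad\xi=\{(1-\kappa s)G+sB\cos\vartheta\}/k_s .$$
Here $\xi^{(j)}=O(Ah^{-j})$ and $A/h\to0$. Lagrange's expansion at $y_0$ gives
$$y=y_0-\xi+\tfrac12(\xi^2)'-\tfrac16(\xi^3)''+O(A^4h^{-3}).$$
Odd powers of $\cos\vartheta$ average to zero, and $G^{(j)}=O(A^2h^{-1-j})$. Therefore
$$\bar x^s(t)-y_0=-\frac{(1-\kappa s)G}{k_s}+\frac{s^2(B^2)'}{4k_s^2}+O(A^4h^{-3})=\frac{(s^2-1)(B^2)'}{4k_s^2(1-\kappa^2)}+O(A^4h^{-3}).$$

Write the mean vector of a pair as $\gamma(u)+\rho(u)$, where $\gamma$ is nonrandom and $E_\Theta\rho=0$. We have shown that
$$|\gamma-\gamma_0|^2\le C\epsilon_0^2,\qquad \epsilon_0^2=A^4h^{-2}+mA^8h^{-6}.$$
By (4), $\epsilon_0^2\le2$ and $nA^4=c_1^4J^2m^{-5/2}\le c_1^4/m$. Since also $J^2A^4\le1/m$,
$$n\epsilon_0^2\le c_1^4(m^{-1}h^{-2}+m^{-5/2}h^{-6})\le2c_1^4/h. \tag{5}$$
Implicit differentiation gives $\partial_s^j\bar x^s=O(h^{1-j})$ for $j\ge1$. Hence $|\partial_u^j\gamma|\le C_j\tau^{-j}$ for $j\ge0$.

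**The fluctuation.** Each coordinate of $\rho(u)$ is $O(A)$, so $|\rho|^2\le C\Lambda\le C$. Give the coordinate $(s,t_j)$ the label $l=\lfloor Jt_j/k_s\rfloor$. The indicator in (2) depends on $\Theta$ only where $|y-t_j/k_s|\le CA\le1/J$. Thus the coordinate depends only on $\vartheta_{l-1},\dots,\vartheta_{l+2}$.

Each label has $O(m/J)$ coordinates. Apply Hoeffding's lemma within each class of labels modulo 4, and then Hölder's inequality across the four classes. This gives
$$E_\Theta e^{v\cdot\rho(u)}\le e^{C\Lambda|v|^2/J}\qquad\text{for all }v\in\mathbb R^{2m}. \tag{6}$$
Integrating (6) over $v\sim N(0,2\Sigma)$ shows that, for positive semidefinite $\Sigma$,
$$E_\Theta e^{\rho(u)^\top\Sigma\rho(u)}\le e^{C\Lambda\operatorname{tr}\Sigma/J}\qquad\text{if }\Lambda\|\Sigma\|_{\rm op}/J\le c. \tag{7}$$

Let $\Sigma_\Theta=E_u\rho(u)\rho(u)^\top$. Its operator norm equals that of the kernel $\Gamma(u,u^*)=\rho(u)\cdot\rho(u^*)$ on $L^2(K_\tau)$. We split this kernel in two.

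- The part with $|u-u^*|\le C/J$ has operator norm at most $C\Lambda/(J\tau)$, by Schur's test.
- When $|u-u^*|>C/J$, the two labels of any contributing coordinate differ by at least 4. So each term of the scalar product has mean zero. Each term is $O(A^2)$ and is uncorrelated with all but $O(m/J)$ others. Hence $E_\Theta\Gamma^2\le C\Lambda^2/J$, which also bounds the expected squared Hilbert–Schmidt norm of this part.

Note that $J^{-1/2}\le1/(J\tau)$. By (6) and Markov's inequality, there is an event $\mathcal G$ of probability at least $1/2$ on which
$$\|\Sigma_\Theta\|_{\rm op}\le\frac{C\Lambda}{J\tau},\qquad E_{u,u^*}\{\rho(u)\cdot\gamma(u^*)\}^4\le\frac{C\Lambda^2}{J^2}. \tag{8}$$
Define $P_\omega$ by drawing one $\Theta$, conditioned on $\mathcal G$, for the whole sample. The definitions of $\gamma$ and $\rho$ are unchanged.

**The linear term.** The likelihood ratios of one pair are $p_\Theta=E_u\mathcal E(\gamma+\rho)$ and $p_0=E_u\mathcal E(\gamma_0)$. Write $p_\Theta-p_0=f_1+f_2$, where
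$$f_1=E_u\{\mathcal E(\gamma)-\mathcal E(\gamma_0)+\mathcal E'(\gamma)\rho\},\qquad f_2=E_u\{\mathcal E(\gamma+\rho)-\mathcal E(\gamma)-\mathcal E'(\gamma)\rho\}.$$

Consider one coordinate of $\rho$, with time $t$ and score $s(u)=\pm(1+u)$. Let $\partial\mathcal E$ be the corresponding partial derivative, and put
$$\mathcal H(z)=E_u[\partial\mathcal E(\gamma(u))\,1\{s(u)\le z\}].$$
Then $\|\mathcal H^{(j)}\|_H\le C_j\tau^{-j}$. By (2), this coordinate contributes $\int_Ig(y,\Theta(y))\,dy$ to $E_u\mathcal E'(\gamma)\rho$, where $g(y,\vartheta)$ is
$$\mathcal H\Big(\frac{t-M(y)}{\phi_0(y)-\kappa G(y)+B(y)\cos\vartheta}\Big)$$
minus its average over $\vartheta$.

The denominator is bounded below on $I$, and $g$ vanishes off the support of $B$. Since $A\le\tau\le h$, we have $\|\partial_y^j\partial_\vartheta^lg\|_H\le C_{jl}\tau^{-j}\le C_{jl}J^j$. By the Lemma, the sum over all $2m$ coordinates is smaller than any power of $1/m$, uniformly in $\Theta$. Consequently
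$$\|f_1\|_H^2\le C\epsilon_0^2+o(1/n). \tag{9}$$

**The remainder.** Let a star denote an independent copy. Put
$$X=\rho(u)\cdot\gamma(u^*),\qquad X^*=\rho^*(u^*)\cdot\gamma(u),\qquad Z=\rho(u)\cdot\rho^*(u^*).$$
Taylor's formula gives
$$\langle f_2,f_2^*\rangle_H=E_{u,u^*}\int_0^1\!\!\int_0^1(1-v)(1-w)\,\partial_v^2\partial_w^2\,e^{\gamma(u)\cdot\gamma(u^*)+vX+wX^*+vwZ}\,dv\,dw .$$
The derivative equals the exponential times $X_1^2X_2^2+4ZX_1X_2+2Z^2$, where $X_1=X+wZ$ and $X_2=X^*+vZ$. All these variables are bounded. So, when both phases lie in $\mathcal G$,
$$|\langle f_2,f_2^*\rangle_H|\le CE_{u,u^*}(X^4+X^{*4}+Z^2)\le C\Lambda^2/J^2+CE_u\,\rho(u)^\top\Sigma_{\Theta^*}\rho(u). \tag{10}$$

**The divergence.** For the $n'=\lfloor n/2\rfloor$ pairs, the usual second-moment identity (Ingster and Suslina, 2003) reads
$$1+\chi^2=E\{1+\mathcal K(\Theta,\Theta^*)\}^{n'},\qquad\mathcal K=\langle p_\Theta-p_0,(p_{\Theta^*}-p_0)/p_0\rangle_H .$$
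Jensen's inequality and $E_u\gamma_0=0$ give $p_0\ge c$. Let $\tilde{\mathcal K}=C(\langle f_1,f_1^*\rangle_H+\langle f_2,f_2^*\rangle_H)$. For large $C$, both $\mathcal K$ and $\tilde{\mathcal K}-\mathcal K$ are positive semidefinite kernels. Products of such kernels are positive semidefinite, and so have nonnegative expectation at an i.i.d. pair. Hence replacing $\mathcal K$ by $\tilde{\mathcal K}$ can only increase the expectation.

By (9), (10), Jensen's inequality in $u$, and $P(\mathcal G)\ge1/2$,
$$1+\chi^2\le2e^{Cn(\epsilon_0^2+\Lambda^2/J^2)+o(1)}\sup_{\Theta^*\in\mathcal G}\sup_uE_\Theta\,e^{Cn\rho(u)^\top\Sigma_{\Theta^*}\rho(u)},$$
where the last expectation is unconditioned. By (4) and (8), $n\Lambda\|\Sigma_{\Theta^*}\|_{\rm op}/J\le Cc_1^4$. So (7) applies for small $c_1$. It bounds the last expectation by $e^{Cn\Lambda^2/J}\le e^{Cc_1^4/h}$.

A leftover curve adds at most $CmA^4h^{-2}\le C$ to the divergence. With (5) and $\mathrm{KL}\le\log(1+\chi^2)$, we obtain
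$$\mathrm{KL}(P_\omega,P_0)\le C+Cc_1^4/h\le k/100$$
for small $c_1$. Thus $R_m\ge ch^r$. Since $\delta$ is arbitrarily small, Theorem 2 follows. ∎

### A.4 Proof of Theorem 3

Replacing $\beta$ by $\min\{\beta,(r+1)/2\}$ does not change the assertion. Choose
$$h=\max\{(nm)^{-1/(2r+1)},m^{2\delta-\min(\lambda_2,\lambda_3,1/2)}\},\quad Q=h^{-(r+1)/(2\beta)},\quad b=\max\{m^{\delta-1/2},1/Q\}.$$
We prove that the risk is $O(h^r)$. This gives both claims, because $\lambda_1<\lambda_2$ implies $\lambda_1<\lambda^*\le\lambda_3$.

Put $\Delta=b^\beta+\{\log m/(nmb)\}^{1/2}$. Then
$$1/Q\le b\le h,\qquad 1/m\le h^r,\qquad\Delta^3\le Ch^{r+2},\qquad\frac Q{nm}+\frac Qm\sqrt{\frac bn}\le2h^{r+1}. \tag{11}$$
To check the last two bounds, note that $b^{3\beta}\le h^{r+2}$ and $1/(nmb)\le Q/(nm)\le h^{(3r+1)/2}$, with $r>1$. If $b=m^{\delta-1/2}$, the square-root term is controlled by the definition of $\lambda_2$. If $b=1/Q$, then $Q\le\sqrt m\le mh$, and that term is at most $h^{r+1/2}\sqrt{Q/m}\le h^{r+1}$.

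We also need a property of $\mathcal D$. Suppose that $g$ is bounded by a power of $m$, and that $g^{(j)}=O(b^{-j})$ for $j\le D+1$ within distance $b/2$ of $S_i'$. Taylor's formula and Gaussian tail bounds then give
$$E\,\mathcal Dg(\hat S_i^l)=g(S_i')+O(1/m). \tag{12}$$
Events of probability $O(1/m)$ can be ignored below, since $0\le\hat\mu\le1$.

**The pilot.** Let $U(z)=n^{-1}\sum_i(1,S_i)\,x_i(z_1+z_2S_i)$. Then $U(\theta(y))=yn^{-1}\sum_i(1,S_i)$. The extended $x_i$ have slope at least $1/3$, and the $S_i$ are bounded with sample variance bounded below. Thus
$$(z-z')\cdot\{U(z)-U(z')\}\ge c|z-z'|^2 .$$

With probability $1-O(1/m)$ we have $\max_i|\hat S_i^1-S_i|\le b$, and the following bounds hold uniformly over the $O(m^2)$ lattice points:

- The smoothing bias in $\hat U$ is $O(b^\beta+1/m)$.
- The noise from $Y^2$ is conditionally Gaussian and is $O(\{\log m/(nmb)\}^{1/2})$.
- Expanding in $\hat S_i^1-S_i$ leaves a linear term $O(1/m+\{\log m/(nm)\}^{1/2})$ and a remainder $O(b^\beta)$.

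So $|\hat U-U|\le C\Delta$, and likewise $|n^{-1}\sum_i(\hat S^1_i-S_i)|\le C\Delta$. Comparison with the lattice point nearest to $\theta(y)$ gives $\|\hat\theta-\theta\|_\infty\le C\Delta$.

For $S$ in a fixed neighborhood of any $S_i$, the function $f_\theta$ is $C^\beta$ in $S$ and Lipschitz in $t$. Sandwiching the indicators gives $|f_\zeta-f_\theta|\le C\|\zeta-\theta\|_\infty$ there, for any $\zeta$. It follows that $\eta_{iS}=x_i-\tilde x_S$ satisfies
$$\|\eta_{iS}\|_\infty\le C(\Delta+|S-S_i|)\ \text{ for all }S,\qquad\|\partial_S^j\eta_{iS}\|_\infty\le C_jhb^{-j}\ \text{ for }|S-S_i|\le h. \tag{13}$$

**The subspaces.** Condition on $Y^1$, and put $V(\zeta)=n^{-1}\sum_i\|x_i-P_i(\zeta)x_i\|^2$. Linear interpolation in $S$ shows that $V\le CQ^{-2\beta}=Ch^{r+1}$ at the net point nearest to $\theta$. All ranks are at most $7Qb$.

Up to a term free of $\zeta$, the criterion divided by $n$ is the sum of three terms. The first is $-V(\zeta)$. The second is centered Gaussian with variance $4\sigma_m^2V(\zeta)/n$. The third is $\sigma_m^2(\chi^2_d-d)/n$, with $d\le7nQb$.

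We have $P(|\chi_d^2-d|>2\sqrt{dz}+2z)\le2e^{-z}$ (Laurent and Massart, 2000). A union bound over the net shows that, with probability $1-O(e^{-Q})$, the last two terms together are at most
$$V(\zeta)/2+C\{Q/(nm)+(Q/m)\sqrt{b/n}\}$$
in absolute value. By (11), the residuals $e_i=x_i-P_ix_i$ therefore satisfy
$$n^{-1}\sum_i\|e_i\|^2\le Ch^{r+1}. \tag{14}$$

**The correction.** Condition on $Y^1$ and $Y^2$, with (13) and (14) in force. For $j\ge1$ and $y,z\in[0,1]$, the derivative $F_y^{(j)}(z)$ is $O(h^{-j})$ and vanishes unless $|y-z|\le h$. Taking the expectation over $Y^4$ and $Y^5$,
$$ET_i(y,S)=\langle F_y(x_i),1\rangle-\tfrac12\langle F_y''(\tilde x_S),e_i^2\rangle-\Omega_i(y,S),$$
where
$$\Omega_i(y,S)=\langle F_y(x_i)-F_y(\tilde x_S)-F_y'(\tilde x_S)\eta_{iS}-\tfrac12F_y''(\tilde x_S)\eta_{iS}^2,\,1\rangle .$$
Each of the following four contributions to $E\|\hat M-M\|_1$ is $O(h^r)$.

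*Main term.* Since $F_y\circ x_i$ has bounded variation, $\langle F_y(x_i),1\rangle=\int F_y(x_i)+O(1/m)$. The right side of (3), with $F=F_y$, is $K_h*(M-\mathrm{id})(y)=M(y)-y+O(h^r)$.

*Projection error.* For every $S$, the term in $e_i^2$ has $L^1(dy)$ norm at most $C\|e_i\|^2/h$. Now use (14).

*Cubic remainder.* Since $x_i$ has slope at least $1/3$,
$$|\Omega_i(y,S)|\le Ch^{-3}\|\eta_{iS}\|_\infty^3(h+\|\eta_{iS}\|_\infty).$$
By (13), $\partial_S^j\Omega_i=O(b^{-j})$ for $|S-S_i|\le h$. So (12) shows that $\mathcal D\Omega_i(y,\hat S_i^3)$ has mean $O(\Delta^3h^{-2}+1/m)$. The average over $i$ has standard deviation at most
$$Cn^{-1/2}(\Delta+\sigma_m)^3h^{-2}\le C\{h^r+(nm)^{-1/2}\}.$$

*Noise.* For fixed $S$, the noise in $T_i$ is linear in each of the two error vectors, plus one bilinear term. Evaluate $F_y'$ and $F_y''$ at $\tilde x_S$, and let $\{o_l\}$ be an orthonormal basis of the range of $P_i$. Then
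$$\operatorname{Var}T_i\le C\sigma_m^2(\|F_y'\|^2+\|F_y''\eta_{iS}\|^2+\|F_y''e_i\|^2)+C\sigma_m^4\sum_l\|F_y''o_l\|^2 .$$
The integral of this bound over $y$ is at most
$$C\sigma_m^2\{h^{-1}+h^{-3}(\|\eta_{iS}\|^2+\|e_i\|^2)\}+C\sigma_m^4Qb\,h^{-3}.$$
Substitute $S=\hat S_i^3+k\sigma_m$ and use (13) and (14). The noise in $\hat M$ then has integrated variance at most $C\{1/(nmh)+Qb/(nm^2h^3)\}$. By (11), this is $O(h^{2r})$.

Finally, Fubini's theorem gives $\|\hat\mu-\mu\|_1\le\|\hat M-M\|_1$. ∎

### A.5 The upper bound in Theorem 1

Let $\phi$ be known, and put $h=b=\max\{(nm)^{-1/(2r+1)},m^{\delta-1/2}\}$. For $|s|\le10$, let $v_s=K_h*w_s^{-1}$. This function fixes 0 and 1 and has slope in $[2/3,2]$. Moreover,
$$\partial_tv_s(t)=\int K_h(t-w_s(z))\,dz,\qquad\partial_sv_s(t)=-\int K_h(t-w_s(z))\phi(z)\,dz .$$
Because $w_s$ is linear in $s$, the partial derivatives of order $j\ge1$ are $O(h^{1-j})$, however rough $\phi$ is.

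Define $H_i^l(z,s)=(K_h*Y_i^l)(v_s^{-1}(z))$. Its mean is $g_i(z,s)+O(1/m)$, where $g_i=(K_h*x_i)\circ v_s^{-1}$ and $\partial_s^jg_i=O(h^{1-j})$ for $j\ge1$. Expanding $\mu$ about $z$ gives $(K_h*x^s)(v_s^{-1}(z))=\mu(z)+O(h^r)$, since the linear term vanishes. On $[0,1]$, the ratio $(x_i-x^s)/(s-s_i)$ is bounded and nonnegative, with integral $\ell$. Consequently
$$g_i(z,s)=\mu(z)+O(h^r+|s-s_i|),\qquad\int_0^1g_i(z,s)\,dz=\int_0^1\mu+(s-s_i)\ell_i(s)+O(h^r), \tag{15}$$
where $c\le\ell_i(s)\le C$.

It remains to convert areas into scores. The average $\hat I=n^{-1}\sum_i\hat S_i^1$ equals $\int\mu+O(h^r)$ with probability $1-O(1/m)$. Condition on such a value. For each $p\in m^{-1}\mathbb Z\cap[\frac12\int\phi,2\int\phi]$, let $s_p(S)$ be $(\hat I-S)/p$, truncated to $[-10,10]$. Then $s_p(S_i')=(\ell/p)s_i+O(h^r)$, which has modulus at most $8+o(1)$. Define
$$\Psi(p)=\frac1n\sum_i\mathcal D\Big[s_p(\cdot)\int_0^1H_i^3(z,s_p(\cdot))\,dz\Big](\hat S_i^2).$$
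By (12), (15) and $\sum_is_i=0$,
$$E\Psi(p)=\frac\ell p\Big(\frac\ell p-1\Big)\frac1n\sum_is_i^2\ell_i+O(h^r).$$

Given the areas, $\Psi(p)$ is Gaussian with variance $O(1/(nm))$. Up to $O(1/m)$, its conditional mean is an average of Lipschitz functions of the Gaussian areas. Gaussian concentration and a union bound give $\max_p|\Psi(p)-E\Psi(p)|=O(h^r)$ with probability $1-O(1/m)$. By Condition 3, a minimizer $\hat\ell$ of $|\Psi|$ then satisfies $|\hat\ell-\ell|\le Ch^r$.

Finally, let
$$\hat\mu(z)=\frac1n\sum_i\mathcal D\big[H_i^5(z,s_{\hat\ell}(\cdot))\big](\hat S_i^4),$$
truncated to $[0,1]$. Before truncation, its conditional bias is $O(h^r)$ by (12) and (15), and its conditional variance is $O(1/(nmh))$. So the risk is $O(h^r)$, uniformly in $\phi$. Together with A.2, this proves Theorem 1. ∎

## References

[1] Bandeira, A. S., Rigollet, P., and Weed, J. (2017). Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.

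[2] Bigot, J., and Gendre, X. (2013). Minimax properties of Fréchet means of discretely sampled curves. *The Annals of Statistics*, **41**, 923–956.

[3] Bourarach, N., Heck, G., and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

[4] Cook, J. R., and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, **89**, 1314–1328.

[5] Dou, Z., Fan, Z., and Zhou, H. (2022). Rates of estimation for high-dimensional multi-reference alignment. arXiv:2205.01847.

[6] Dupuy, J.-F., Loubes, J.-M., and Maza, E. (2011). Non parametric estimation of the structural expectation of a stochastic increasing function. *Statistics and Computing*, **21**, 121–136.

[7] Gervini, D., and Gasser, T. (2004). Self-modelling warping functions. *Journal of the Royal Statistical Society*, Series B, **66**, 959–971.

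[8] Ingster, Yu. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, NY.

[9] Kneip, A., and Engel, J. (1995). Model estimation in nonlinear regression under shape invariance. *The Annals of Statistics*, **23**, 551–570.

[10] Kolmogorov, A. N., and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations*, Series 2, **17**, 277–364.

[11] Laurent, B., and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, **28**, 1302–1338.

[12] Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

[13] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, NY.
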